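# What Epidemics Compute: From Virus Spread Models to Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission Neural Networks (TransNNs) express mean-field virus spread as a neural network whose states are negative log-probabilities of being healthy. With signed weights they are universal approximators. This paper determines what is computed by an actual epidemic. We prove that in the stochastic SIS model, the negative log-probability that a set of nodes is healthy, as a function of that set and of the initially infected set, is exactly the maximum-flow function of a finite network. Conversely, every flow function arises in this way, up to scaling and limits. Hence a product inequality among these probabilities holds for all epidemics if and only if its additive form holds for maximum flows. This yields new correlation inequalities, including Ingleton's, for the contact process and acyclic oriented percolation. TransNNs with non-negative weights correspond to flows on trees. They approximate every stochastic epidemic with at most four inputs and fail with five. With $d$ inputs they can be off by a factor polynomial in $d$, whatever their width and depth.

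## I. Introduction

### A. Motivation and Introduction

Gao and Caines [1] observed that the discrete-time mean-field model of virus spread becomes a neural network in the coordinates $s=-\log(1-p)$, where $p$ is a probability of infection. The activation function is the TLogSigmoid

$$\Psi(w,x)\triangleq-\log(1-w+we^{-x}),\qquad w\in[0,1].$$

They proved that the resulting TransNNs are universal approximators. That theorem uses negative weights and negative states, which no epidemic has. In addition, the mean-field model treats the states of different nodes as independent, which in general they are not.

Two questions therefore remain. Which input-output maps does a real epidemic compute? And can the error of the independence assumption be removed by giving the mean-field model hidden nodes and retraining it?

Both answers are expressed by network flows. Flow networks are contrasted with virus spread in [1], because a virus replicates and obeys no conservation law. We show that in the coordinates of [1] this contrast disappears on a larger graph. The activation function supplies the translation: its derivative is the tail distribution of the capacity that replaces a transmission link.

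### B. Related Literature

TransNNs generalize the model of Chakrabarti et al. [2]. Their states bound the infection probabilities of the stochastic Susceptible-Infected-Susceptible (SIS) model from above [3], and they have been extended to inhibitory connections [4].

For the stochastic model, the classical correlation inequality is that of Harris [5]. Belitsky, Ferrari, Konno and Liggett [6] showed that the probability of a set being healthy is log-supermodular in the set. Van den Berg and Kahn [7] and van den Berg, Häggström and Kahn [8] extended this to general percolation and strengthened it to conditional positive association. For the SIS model we identify all inequalities of product form, and show that they do not follow from conditional association.

The closest earlier idea is the sequential Gumbel identity of Hazan and Jaakkola [9, Theorem 1 and Section 4.2]. It writes a log-partition function as alternating expectations and maximizations, which can be unfolded into one large optimization problem. For attractive spin models that problem is a minimum cut. Logistic perturbations were used earlier in [10]. An epidemic is in general not an attractive spin model, since its randomness lies on the links. Our proof perturbs link capacities instead of spins, and does so in causal order. Živný, Cohen and Jeavons [11] proved that minimum-cut functions form a proper subclass of the submodular functions.

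On set-valued inputs, non-negative TransNNs are deep submodular functions in the sense of Bilmes and Bai [12], who showed that these cannot represent the cycle matroid of $K_4$ exactly. Polynomial lower bounds are known for approximating general submodular functions with one hidden layer [13]. Our lower bound allows any depth, and its target is itself an epidemic.

### C. Contribution

The main result (Theorems 1 and 2) is that the closed convex hull of the functions computed by stochastic epidemics is the cone of maximum-flow functions. This classifies the product inequalities of the SIS model (Corollary 1). We then show that the mean-field assumption amounts to restricting the flow network to a tree (Theorem 3), and we measure the loss (Theorems 4 and 5).

### D. Organization

Section II defines the models. Section III proves the flow representation, and Section IV derives the inequalities. Sections V and VI treat TransNNs. The Appendix proves the polynomial lower bound.

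*Notation and Terminology.* We write $[n]\triangleq\{1,\dots,n\}$, $X+v\triangleq X\cup\{v\}$, and $h_{125}$ for $h(\{1,2,5\})$. Logarithms are natural, $-\log0=\infty$ and $0\cdot\infty=0$. Graphs are finite and directed, and may have parallel arcs. Inequalities between functions are pointwise.

## II. Stochastic Transmission Networks and Flow Networks

Fix disjoint non-empty finite sets $I$ of *inputs* and $O$ of *outputs*, together called *terminals*. A *network* is a graph whose vertices include the terminals, and in which no arc enters an input or leaves an output.

### A. The Stochastic Virus Spread Model

The stochastic SIS model underlying TransNNs is

$$1-X_i(k+1)=\prod_{j=1}^n\bigl(1-W_{ij}^kX_j(k)\bigr),\qquad i\in[n],\quad 0\le k<T. \tag{1}$$

Here $X_i(k)\in\{0,1\}$ indicates infection, and the $W_{ij}^k$ are independent Bernoulli variables with means $w_{ij}^k$ (see [3]). A link that carries $a$ independent particles is equivalent to one link with probability $1-(1-w)^a$.

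A *transmission network* is an acyclic network in which each arc $e$ is open independently with probability $w_e$. For $A\subseteq I$ and $B\subseteq O$, define the *escape probability* and the *information function* by

$$q(A,B)\triangleq\Pr(\text{no open path from }A\text{ to }B),\qquad F(A,B)\triangleq-\log q(A,B).$$

The model (1) is a transmission network on the vertices $(i,k)$, with inputs at time $0$ and outputs at time $T$. In it, $q(A,B)$ is the probability that all of $B$ is healthy at time $T$ when the initially infected set is $A$. Conversely, any transmission network can be put in the form (1) by arranging it in layers and subdividing arcs with arcs of probability one.

Let $\mathcal E$ be the set of finite-valued information functions. The number of hidden nodes and the horizon are unrestricted. We regard $\mathcal E$ as a subset of the space $\mathcal V$ of real functions of $(A,B)$ that vanish when $A$ or $B$ is empty.

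### B. Flow Networks

A *flow network* is a network, possibly with cycles, whose arcs have capacities in $[0,\infty]$. Its *flow function* $f(A,B)$ is the value of a maximum flow from $A$ to $B$. By the max-flow min-cut theorem [14],

$$f(A,B)=\min\{c(U):A\subseteq U,\ U\cap B=\emptyset\}, \tag{2}$$

where $c(U)$ is the total capacity of the arcs leaving $U$. Removing an input from $U$ or adding an output to $U$ cannot increase $c(U)$. We may therefore require $U\cap I=A$ and $O\setminus U=B$ in (2).

Let $\mathcal F\subseteq\mathcal V$ be the set of finite-valued flow functions.

**Lemma 1 (The Flow Cone).** *Non-negative linear combinations of flow functions are flow functions. The set $\mathcal F$ is a convex cone generated by finitely many computable rational vectors. In particular it is closed.*

*Proof.* For the first claim, scale the capacities and identify corresponding terminals of disjoint networks.

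For the second we use the merging argument of [15], applied to a related cone in [16]. Given $f\in\mathcal F$, replace infinite capacities by a number larger than $\max f$, and choose a minimum cut for each pair $(A,B)$. Merge non-terminal vertices that belong to exactly the same chosen cuts. Merging only restricts the available cuts, and the chosen ones survive, so $f$ is unchanged.

Thus every $f\in\mathcal F$ comes from a capacity vector on one fixed graph with $2^{2^{|I|+|O|}}$ non-terminal vertices. The map from capacities to $f$ is linear on each of finitely many rational polyhedral cones, one for each choice of minimum cuts. The images of their generators generate the convex cone $\mathcal F$. ∎

## III. Equivalent Representations via Flow Networks

### A. TLogSigmoid as a Random Capacity

**Lemma 2.** *Let $w\in[0,1]$ and let $D\subset[0,\infty]$ be finite. There is a random variable $C$, with finitely many values in $[0,\infty]$, such that*

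$$\Psi(w,x)=\mathbb E\min(x,C)\qquad\text{for all }x\in D. \tag{3}$$

*Proof.* For $w=1$ take $C=\infty$. For $w<1$, the function

$$\partial_x\Psi(w,t)=\frac{we^{-t}}{1-w+we^{-t}},\qquad t\ge0,$$

is continuous and non-increasing from $w$ to $0$. It therefore equals $\Pr(C_0>t)$ for a random variable $C_0\ge0$. Integration gives $\mathbb E\min(x,C_0)=\Psi(w,x)$ for all $x\in[0,\infty]$, and in particular $\mathbb EC_0<\infty$.

The points of $D$ divide $[0,\infty)$ into finitely many intervals. On each of them, $\min(x,\cdot)$ is affine for every $x\in D$. Let $C$ be the conditional expectation of $C_0$ given the interval containing it. ∎

### B. From Epidemics to Flows

**Theorem 1 (Flow Representation).** *For every transmission network there is a finite flow network, with the same terminals, whose flow function $f$ satisfies*

$$q(A,B)=e^{-f(A,B)}\qquad\text{for all }A\subseteq I,\ B\subseteq O.$$

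*Proof.* Let $V$ be the vertex set. Number the arcs $e_1,\dots,e_M$ according to a topological order of their tails, so that the indices increase along every path.

For arbitrary $X,B\subseteq V$, let $F_k(X,B)$ be the negative log-probability that no open path from $X$ to $B$ uses only arcs among $e_k,\dots,e_M$. Paths of length zero are allowed. We show by downward induction on $k$ that $F_k$ is the flow function of a network whose inputs and outputs are two disjoint copies of $V$. The theorem follows by taking $k=1$ and deleting the unused terminals.

The function $F_{M+1}$ is $\infty$ if $X\cap B\ne\emptyset$ and $0$ otherwise. It is represented by joining the two copies of each vertex with an arc of infinite capacity.

Now suppose that $f\triangleq F_{k+1}$ is represented by a network $H$. Let $e_k=(u,v)$ have probability $w$.

**Step 1.** *One transmission is an average of minimizations.*

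A path within $e_k,\dots,e_M$ that uses $e_k$ must begin with it. Hence $F_k(X,B)=f(X,B)$ if $u\notin X$. If $u\in X$, then

$$e^{-F_k(X,B)}=(1-w)e^{-f(X,B)}+we^{-f(X+v,B)}.$$

When $f(X,B)$ is finite, this reads

$$F_k(X,B)=f(X,B)+\Psi\bigl(w,\ f(X+v,B)-f(X,B)\bigr). \tag{4}$$

The increments in (4) are non-negative and form a finite set $D$. Take $C$ from Lemma 2. For $c\in[0,\infty]$ define

$$g_c(X,B)\triangleq\begin{cases}f(X,B),&u\notin X,\\[2pt] \min\{f(X+v,B),\ f(X,B)+c\},&u\in X.\end{cases}$$

By (3) and (4),

$$F_k=\mathbb E\,g_C. \tag{5}$$

This also holds when $f(X,B)=\infty$, since both sides are then infinite. The same random variable $C$ serves all pairs $(X,B)$.

**Step 2.** *Each $g_c$ is a flow function.*

Make the inputs of $H$ internal vertices. For each $x\in V$, add a new input $x^*$ and an arc of infinite capacity from $x^*$ to the old input $x$. Add one more arc, of capacity $c$, from $u^*$ to the old input $v$.

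Consider a cut whose new inputs are exactly the $x^*$ with $x\in X$. If its capacity is finite, its restriction $U$ to $H$ contains $X$. Its capacity is then that of $U$ in $H$, plus $c$ if $u\in X$ and $v\notin U$. Minimizing over $U$ gives $g_c(X,B)$.

Since $C$ takes finitely many values, (5) and Lemma 1 show that $F_k$ is a flow function. ∎

**Remark 1 (Size).** Each step makes several copies of the preceding network. The representing network can therefore be far larger than the original one, and the theorem does not give a fast algorithm for computing $q$.

### C. From Flows to Epidemics

**Theorem 2 (Realization of Flows).** *The cone $\mathcal F$ has non-empty interior in $\mathcal V$. If $f$ is an interior point, then $Lf\in\mathcal E$ for all sufficiently large real $L$. Consequently,*

$$\overline{\operatorname{conv}}\,\mathcal E=\mathcal F.$$

*Proof.* **Step 1.** *Flow functions of acyclic networks with finite capacities are dense in $\mathcal F$.*

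We use the time expansion of Ford and Fulkerson [14]. Let $f$ be represented on $n$ vertices with finite capacities, and let $T>n$. Replace each vertex $v$ by copies $(v,0),\dots,(v,T)$. Replace each arc $(u,v)$ of capacity $c$ by the $T$ arcs $(u,k)\to(v,k+1)$ of capacity $c/T$. Finally, identify all copies of each terminal. The result is acyclic. Call its flow function $f_T$.

Cuts that do not depend on time give $f_T\le f$. In the other direction, decompose a maximum flow into simple paths, and send a fraction $1/T$ of each path flow at each starting time $0,\dots,T-n$. This is feasible, so $f_T\ge(1-n/T)f$.

**Step 2.** *If $g$ is such an acyclic flow function, then $Lg$ stays within a bounded distance of $\mathcal E$.*

Let the network have $M$ arcs, and set $w_e=1-e^{-Lc_e}$. Escape occurs exactly when some set of arcs separating $A$ from $B$ is entirely closed. A minimum cut and a union bound give

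$$e^{-Lg}\le q\le2^Me^{-Lg}.$$

So the information function $F_L$ satisfies $|F_L-Lg|\le M\log2$.

**Step 3.** *The bounded error can be absorbed.*

The set $\mathcal E$ is closed under addition, by identifying the terminals of independent networks. For non-empty $S\subseteq I$ and $S'\subseteq O$, put

$$\chi_{S,S'}(A,B)\triangleq\mathbf 1[A\cap S\ne\emptyset]\,\mathbf 1[B\cap S'\ne\emptyset].$$

These functions form a basis of $\mathcal V$, by inclusion-exclusion. For $c\ge0$, the function $c\chi_{S,S'}$ is realized by one arc of probability $1-e^{-c}$, joined to $S$ and $S'$ by arcs of probability one. Hence the full-dimensional cone $\mathcal K$ that they generate satisfies $\mathcal K\subseteq\mathcal E\subseteq\mathcal F$.

Let $f$ be interior to $\mathcal F$. Choose $\kappa$ interior to $\mathcal K$ and so small that $f-\kappa\in\mathcal F$. By Step 1 there is an acyclic $g$ close enough to $f-\kappa$ that $f-g$ is interior to $\mathcal K$. By Step 2,

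$$Lf-F_L=L(f-g)+O(1)$$

lies in $\mathcal K$ for large $L$. Thus $Lf=F_L+(Lf-F_L)\in\mathcal E$.

Since $0\in\mathcal E$, every interior point of $\mathcal F$ lies in $\operatorname{conv}\mathcal E$. Theorem 1 and Lemma 1 now give the last claim. ∎

## IV. Inequalities for Escape Probabilities

### A. All Product Inequalities

**Corollary 1 (Transfer Principle).** *For real exponents $\gamma_{A,B}$, the following are equivalent.*

1. *$\prod_{A,B}q(A,B)^{\gamma_{A,B}}\le1$ for every transmission network with positive escape probabilities.*
2. *$\sum_{A,B}\gamma_{A,B}f(A,B)\ge0$ for every $f\in\mathcal F$.*

*For fixed $I$ and $O$, every such inequality is a product of non-negative powers of inequalities from a finite, computable list.*

*Proof.* After taking logarithms, the equivalence is $\overline{\operatorname{conv}}\,\mathcal E=\mathcal F$. The list consists of the generators of the dual of the polyhedral cone $\mathcal F$. ∎

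For example, submodularity of minimum cuts gives the log-supermodularity of [6]. Flows satisfy many further inequalities.

**Corollary 2 (Linear Rank Inequalities).** *Let $F\in\mathcal E$ and fix $B$. Then $A\mapsto F(A,B)$ satisfies every homogeneous linear inequality that holds for all functions $A\mapsto\dim\sum_{x\in A}V_x$, where the $V_x$ are finite-dimensional real subspaces. In particular, for any four inputs,*

$$q_{12}\,q_{13}\,q_{14}\,q_{23}\,q_{24}\ \le\ q_1\,q_2\,q_{34}\,q_{123}\,q_{124}. \tag{6}$$

*The same statements hold in $B$ for fixed $A$.*

*Proof.* By Theorem 1, continuity and scaling, it suffices to treat a flow function $f$ with integer capacities. Split every arc into parallel unit arcs.

By Menger's theorem, $f(A,B)$ is the largest number of vertex-disjoint paths in the line graph from the arcs leaving $A$ to the arcs entering $B$. This is the rank, in a gammoid, of the set of arcs leaving $A$. Every gammoid is representable by real vectors [17]. Let $V_x$ be the span of the vectors assigned to the arcs leaving $x$. Then $f(A,B)=\dim\sum_{x\in A}V_x$.

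Inequality (6) is the exponential form of Ingleton's inequality for subspaces [18],

$$h_{12}+h_{13}+h_{14}+h_{23}+h_{24}\ge h_1+h_2+h_{34}+h_{123}+h_{124}. \tag{7}$$

Reversing all arcs exchanges the roles of $A$ and $B$. ∎

By continuity in the arc probabilities, (6) also holds when some escape probabilities vanish.

**Remark 2 (Beyond Positive Association).** Let $h$ be the Vámos function on subsets of $[4]$. It is $0$ on the empty set, $2$ on singletons, $3$ on pairs other than $\{3,4\}$, and $4$ otherwise. It is monotone and submodular, and it violates (7).

Let the set $Z$ of healthy nodes have the law $\Pr(Z=S)\propto e^{-Lh(S)}$. This law satisfies the FKG lattice condition, so it stays positively associated after conditioning on any coordinates. However, $-\log\Pr(Z\supseteq B)=Lh(B)+O(1)$, so it violates (6) for large $L$. Thus (6) does not follow from conditional association. Moreover, no epidemic started from a fixed set approximates this four-node law, however many hidden nodes it has.

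### B. Continuous Time

**Corollary 3 (Contact Process).** *Consider the continuous-time stochastic SIS process on a finite graph, with infection rates $\beta_{ij}\ge0$ and healing rates $\delta_i>0$. For $t>0$, the function*

$$(A,B)\mapsto-\log\Pr(B\text{ is healthy at time }t\mid\text{the initially infected set is }A)$$

*is the flow function of a finite network.*

*Proof.* Put $\Delta=t/T$ with $T$ large. In (1), take $w_{ij}=\beta_{ij}\Delta$ for $i\ne j$ and $w_{ii}=1-\delta_i\Delta$. The one-step transition matrix is $\mathrm{Id}+\Delta Q+O(\Delta^2)$, where $Q$ is the generator of the process. Its $T$th power converges to $e^{tQ}$. The limiting escape probabilities are positive, so the information functions converge in $\mathcal V$. They belong to $\mathcal F$, which is closed. ∎

## V. Non-Negative TransNNs Are Flows on Trees

From now on there is one output, which we drop from the notation, and $d\triangleq|I|$.

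A *non-negative TransNN* is the general model of [1],

$$s_i(k+1)=\sum_{j=1}^na_{ij}^k\,\Psi\bigl(w_{ij}^k,s_j(k)\bigr), \tag{8}$$

with real weights $a_{ij}^k\ge0$. A set $A\subseteq I$ is presented as $s(0)=\sum_{x\in A}\sigma_x$, where the vectors $\sigma_x\in[0,\infty]^n$ are arbitrary. The output is $g(A)\triangleq s_1(T)$. Let $\mathcal N$ be the set of finite-valued functions obtained in this way, over all widths and depths.

The mean-field model of (1) is the special case in which $a_{ij}^k\in\{0,1\}$, and $\sigma_x$ is $\infty$ at node $x$ and $0$ elsewhere.

A *flow tree* is a finite rooted tree in which each vertex $v$ has a capacity $c_v\in[0,\infty)$ and each leaf $\ell$ has a label $\lambda(\ell)\in I$. Labels may repeat. Define

$$f_\ell(A)\triangleq c_\ell\,\mathbf 1[\lambda(\ell)\in A],\qquad f_v\triangleq\min\Bigl(c_v,\sum_{u\text{ child of }v}f_u\Bigr).$$

Let $\mathcal T$ be the set of functions obtained at the root. Such a function is the maximum flow through the root from the leaves labelled in $A$, so $\mathcal T\subseteq\mathcal F$. The class $\mathcal T$ is closed under non-negative linear combinations and under truncation $f\mapsto\min(f,c)$.

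**Theorem 3 (Mean-Field Models).** *We have $\mathcal N\subseteq\mathcal T$. Conversely, every $f\in\mathcal T$ is a limit of $g_L/L$ as $L\to\infty$, where each $g_L$ is computed by a mean-field virus spread model. In particular $\overline{\mathcal N}=\overline{\mathcal T}$, even if the weights $a_{ij}^k$ are required to be rational.*

*Proof.* Allow infinite capacities for the moment. Each $s_i(0)$ is a tree function of $A$. If $s_j(k)$ is one, then Lemma 2, with $D$ its range, writes $\Psi(w,s_j(k))$ as a finite average of its truncations. By (8) and induction, $g$ is a tree function.

Let $R=\max g<\infty$. Replacing every $c_v$ by $\min(c_v,R)$ replaces every $f_v$ by $\min(f_v,R)$. This makes the capacities finite and leaves $g$ unchanged.

For the converse, the identity $e^{-\Psi(1-e^{-c},x)}=e^{-c}+e^{-x}-e^{-c-x}$ gives

$$\min(x,c)-\log2\le\Psi(1-e^{-c},x)\le\min(x,c).$$

Replace the capacity constraint at each vertex $v$ by a link with $w=1-e^{-Lc_v}$, and equalize the depths using links with $w=1$. If the tree has $M$ vertices, the resulting model satisfies $Lf-M\log2\le g_L\le Lf$. For integer $L$, division by $L$ is one further layer with a rational weight. ∎

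## VI. Approximating Stochastic Epidemics by TransNNs

### A. Four Inputs and Five Inputs

**Theorem 4 (Threshold in the Number of Inputs).** *If $d\le4$, then $\mathcal T=\mathcal F$, and hence $\mathcal E\subseteq\overline{\mathcal N}$. If $d\ge5$, then every $h\in\overline{\mathcal N}$ satisfies*

$$h_{12}+h_{34}+h_{25}+h_{45}+h_{1235}+h_{1345}\ \le\ \sum_{i=1}^5h_i+2h_{125}+2h_{345}, \tag{9}$$

*and some $F\in\mathcal E$ does not.*

*Proof.* **Step 1.** *At most four inputs.*

By adding unused inputs we may assume $d=4$. A flow function vanishes at $\emptyset$, is monotone and submodular, and satisfies (7) under every relabelling. The cone of all functions with these properties is generated by the following 35 functions [19], [20]:

- $\min(1,|A\cap S|)$, for $S\ne\emptyset$;
- $\min(2,|A\setminus\{i\}|)$;
- $\min\bigl(2,\ \min(1,|A\cap\{i,j\}|)+|A\setminus\{i,j\}|\bigr)$, for $i\ne j$;
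- $\min(r,|A|)$ and $\min(r,|A|+\mathbf 1[i\in A])$, for $r\in\{2,3\}$.

Each of them lies in $\mathcal T$, so $\mathcal F=\mathcal T$. Theorems 1 and 3 give $\mathcal E\subseteq\overline{\mathcal N}$.

**Step 2.** *Tree functions satisfy (9).*

We pass a violation from the root towards the leaves, following the idea of [12]. Put

$$\begin{aligned}
\alpha&\triangleq(h_{345}-h_{34})+(h_4+h_5-h_{45})+(h_3+h_{125}-h_{1235}),\\
\beta&\triangleq(h_{125}-h_{12})+(h_2+h_5-h_{25})+(h_1+h_{345}-h_{1345}).
\end{aligned}$$

Tree functions are monotone and subadditive, so all six brackets are non-negative. Inequality (9) says that $h_5\le\alpha+\beta$. It holds at a leaf, where the first bracket equals $h_5$, and it is preserved by sums.

Suppose that a truncation $h=\min(g,c)$ of $g\in\mathcal T$ violates it. Then

$$0<h_5-\alpha=(h_{1235}-h_{125})+(h_{45}-h_{345})+(h_{34}-h_3-h_4)\le h_{1235}-h_{125}.$$

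So $h_{125}<c$, and by symmetry $h_{345}<c$. Therefore $g=h$ on all subsets of $\{1,2,5\}$ and of $\{3,4,5\}$. The only other sets in (9) appear on its left side, and $g\ge h$. Thus $g$ also violates (9).

By induction, (9) holds on $\mathcal T$, and hence on $\overline{\mathcal N}$.

**Step 3.** *An epidemic violates (9).*

Take hidden nodes $1',3',u,m,v$ and the output $o$. Give probability one to the arcs

$$1'\to u,\quad1'\to m,\quad3'\to m,\quad3'\to v,\quad2\to u,\quad4\to v,\quad5\to m.$$

Give probability $1-\varepsilon$ to the arcs $1\to1'$, $3\to3'$, $u\to o$, $m\to o$ and $v\to o$. Then $q_i\ge\varepsilon$ for each $i$, and

$$q_{25}=q_{45}=q_{125}=q_{345}=\varepsilon^2,\qquad q_{12}=q_{34}\le2\varepsilon^2,\qquad q_{1235}=q_{1345}\le2\varepsilon^3.$$

For $h=-\log q$, the left side of (9) is at least $-\log(16\varepsilon^{14})$. The right side is at most $-\log\varepsilon^{13}$. So (9) fails for $0<\varepsilon<1/16$. ∎

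The example realizes two three-point lines that meet in a point, a known excluded minor for laminar matroids [21].

### B. A Polynomial Gap

The mean-field model of an epidemic bounds its information function from above [3]. The next theorem shows that no enlargement or retraining with non-negative weights makes such a bound tight in general.

**Theorem 5 (Polynomial Gap).** *For infinitely many $d$ there is a transmission network with $d$ inputs, at most $3d+1$ vertices and three time steps, whose information function $F\in\mathcal E$ admits no $g\in\mathcal N$ with*

$$F\le g\le d^{1/100}F.$$

The proof is given in the Appendix.

**Remark 3 (Size of the Gap).** We have not optimized the exponent, but the polynomial order is correct. Every monotone submodular function vanishing at $\emptyset$ is within a factor $O(\sqrt d\log d)$ of the square root of a non-negative additive function [22], and these square roots lie in $\mathcal T$.

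A large gap requires small escape probabilities. Indeed, the infection probability $p=1-e^{-F}$ is an average of functions $\mathbf 1[A\cap S\ne\emptyset]$. It therefore lies in $\mathcal N$, and it satisfies $p\le F\le(1+\max F)\,p$.

## VII. Conclusion

In the information coordinates of [1], stochastic epidemics compute maximum flows and mean-field models compute maximum flows on trees. Both descriptions are complete up to scaling and limits. Several questions remain open.

(a) Theorem 1 uses the order of time. It does not cover bond percolation on graphs with cycles, which describes the final outcome of a discrete-time SIR epidemic. We do not know whether (6) holds there.

(b) Theorem 2 determines the closed convex hull of $\mathcal E$. A description of $\mathcal E$ itself requires additional constraints that are not of product form.

(c) The optimal exponent in Theorem 5 is unknown, as is the least size of a flow network that approximates a given epidemic.

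## Appendix: Proof of Theorem 5

### A. Two Lemmas on Flow Trees

Write $\ell\preceq v$ if the leaf $\ell$ equals $v$ or lies below it. For a non-negative function $\phi$ on the leaves and $Z\subseteq I$, put

$$\phi_v(Z)\triangleq\sum_{\ell\preceq v,\ \lambda(\ell)\in Z}\phi(\ell).$$

We omit the subscript at the root, and write $|\phi|\triangleq\phi(I)$.

An *$A$-flow* is such a $\phi$ that is supported on leaves labelled in $A$ and satisfies $\phi_v(A)\le c_v$ for all $v$. By induction on the tree, $f(A)$ is the largest value $|\phi|$ of an $A$-flow.

**Lemma 3 (Normalization).** *Every $f\in\mathcal T$ has a flow tree in which $\sum_{\lambda(\ell)=x}c_\ell=f(\{x\})$ for each $x\in I$.*

*Proof.* An $A$-flow that cannot be increased at any leaf labelled in $A$ is maximum. Indeed, each such leaf then lies at or below a saturated vertex, and the topmost saturated vertices form a cut whose capacity equals the value of the flow.

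Fix $x$ and a maximum $\{x\}$-flow $\phi$. For any $A\ni x$, increase $\phi$ leaf by leaf to a maximum $A$-flow. Its values on leaves labelled $x$ cannot change. Hence lowering $c_\ell$ to $\phi(\ell)$ on these leaves does not change $f$. Repeat this for each $x$. ∎

Now let $\nu$ be a non-negative function on the leaves with $\nu_v(\{y\})\le c_v$ for all vertices $v$ and inputs $y$. With the convention $0/0=0$, define

$$R_y(\ell)\triangleq\max_{v\succeq\ell}\frac{\nu_v(\{y\})}{c_v}\in[0,1],\qquad J(x,y)\triangleq\sum_{\lambda(\ell)=x}\nu(\ell)R_y(\ell).$$

The quantity $J(x,y)$ measures how much the flow of $y$ obstructs that of $x$. The following bound does not depend on the depth of the tree. Its proof is the usual stopping argument for the dyadic maximal inequality.

**Lemma 4 (Maximal Inequality).** *If $Z\ne\emptyset$ and $\nu_v(Z)\le2c_v$ for all $v$, then*

$$\sum_{x,y\in Z}J(x,y)\le(1+2\log|Z|)\,\nu(Z).$$

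*Proof.* Fix $y\in Z$ and $\tau\in(0,1)$. The leaves with $R_y>\tau$ are those at or below the topmost vertices $v$ with $\nu_v(\{y\})>\tau c_v$. These vertices have disjoint subtrees. So the $\nu$-mass of such leaves labelled in $Z$ is at most $\sum_v2c_v\le2\nu(\{y\})/\tau$. It is also at most $\nu(Z)$.

Summing over $y\in Z$ gives at most $\nu(Z)\min(|Z|,2/\tau)$. Integrate over $\tau\in(0,1)$, splitting at $\tau=1/|Z|$. ∎

### B. Construction of the Epidemic

Let $n$ be a large integer, and put $m\triangleq3n$ and $K\triangleq4^n$. A Hamming ball of radius $3n$ in $\{0,1\}^{12n}$ has at most $2^{10n}$ points, because the binary entropy of $1/4$ is less than $5/6$. A greedy choice therefore gives a code $\mathcal C\subseteq\{0,1\}^{12n}$ of $K$ words at pairwise distance at least $m$.

Define the coordinates and the inputs by

$$P\triangleq[12n]\times\{0,1\},\qquad I\triangleq[256]^P,\qquad d=2^{192n}.$$

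A word $i\in\mathcal C$ selects the coordinates $P_i\triangleq\{(t,i_t):t\in[12n]\}$. A *hub* is a pair $(i,z)$ with $i\in\mathcal C$ and $z\in[256]^{P_i}$. There are at most $d$ hubs. An input $x$ is adjacent to the $K$ hubs $(i,x|_{P_i})$. Let $r(A)$ be the size of a maximum matching between $A$ and the hubs.

An *$i$-fibre* is a maximal set of inputs that agree outside $P_i$. Its members have distinct hubs of type $i$, so

$$r(X)=|X|\quad\text{for every }i\text{-fibre }X. \tag{10}$$

Put $L\triangleq2\log(2d)$ and $w\triangleq1-e^{-L}$. In the epidemic, each input infects its own relay node with probability $w$. The relay infects all adjacent hubs with probability one. Each hub infects the output with probability $w$.

There are at most $2d$ random arcs. By König's theorem, the least number of them that separate $A$ from the output is $r(A)$. Hence $e^{-Lr}\le q\le(2d)^re^{-Lr}$, that is,

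$$\tfrac12Lr\le F\le Lr. \tag{11}$$

### C. The Lower Bound

Suppose that $g\in\mathcal N$ satisfies $F\le g\le d^{1/100}F$. By Theorem 3, $f\triangleq2g/L$ lies in $\mathcal T$. For $n\ge25$ we have $2d^{1/100}\le K/2$, so (11) gives

$$r\le f\le\tfrac K2\,r. \tag{12}$$

We show that (12) is impossible for large $n$. Represent $f$ as in Lemma 3. Since $r(\{x\})=1$, we have $\sum_\ell c_\ell\le Kd/2$.

**Step 1.** *Two families of fibres share a substantial flow.*

Fix $i\in\mathcal C$. By (10) and (12), each $i$-fibre $X$ has an $X$-flow of value $|X|$. Let $\mu^i$ be the sum of these flows over all $i$-fibres. Then $|\mu^i|=d$ and $\mu^i(\ell)\le c_\ell$.

Let $\wedge$ denote the pointwise minimum. Using $\min(a,b)\ge ab/c$ for $a,b\in[0,c]$, and then the Cauchy–Schwarz inequality,

$$\sum_{i,j\in\mathcal C}|\mu^i\wedge\mu^j|\ \ge\sum_{\ell:\,c_\ell>0}\frac{\bigl(\sum_i\mu^i(\ell)\bigr)^2}{c_\ell}\ \ge\ \frac{(Kd)^2}{Kd/2}=2Kd.$$

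The terms with $i=j$ contribute $Kd$. Hence there are $i\ne j$ such that $\nu\triangleq\mu^i\wedge\mu^j$ satisfies

$$\bar\nu\triangleq|\nu|/d\ge1/K. \tag{13}$$

By construction, $\nu_v(X)\le c_v$ for all $v$ whenever $X$ is contained in an $i$-fibre or in a $j$-fibre. Define $R_y$ and $J$ from this $\nu$.

**Step 2.** *A random box has small matching number.*

Choose a set $\Delta$ of $m$ positions at which $i$ and $j$ differ, and put $P^*\triangleq\Delta\times\{0,1\}$. Each coordinate in $P^*$ belongs to exactly one of $P_i$ and $P_j$.

Draw 16 symbols for each coordinate in $P^*$ and one symbol for each other coordinate, all independent and uniform in $[256]$. For $\alpha\in[16]^{P^*}$, let $Y_\alpha\in I$ use the $\alpha_p$th symbol at each $p\in P^*$ and the single drawn symbol elsewhere. There are $N\triangleq16^{2m}$ indices $\alpha$, and each $Y_\alpha$ is uniform on $I$. Let $Y$ be the set of all the $Y_\alpha$.

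Every codeword selects exactly $m$ coordinates of $P^*$. So $Y$ is adjacent to at most $K16^m$ hubs, and (12) gives

$$f(Y)\le\tfrac12K^216^m. \tag{14}$$

**Step 3.** *The points of the box obstruct each other only weakly.*

Let $\alpha$ and $\beta$ differ exactly on $D\subseteq P^*$. One of $D\cap P_i$ and $D\cap P_j$ has at least $|D|/2$ elements. Call it $D'$. Condition on all symbols except those used by $\alpha$ or $\beta$ at coordinates in $D'$.

Then $Y_\alpha$ and $Y_\beta$ are independent and uniform on sets $X$ and $X'$ of the same size $b=256^{|D'|}\ge16^{|D|}$. Each of these sets lies in an $i$-fibre or a $j$-fibre. Lemma 4, applied to $Z=X\cup X'$, bounds the conditional expectation of $J(Y_\alpha,Y_\beta)$ by

$$b^{-2}(1+2\log d)\bigl(\nu(X)+\nu(X')\bigr).$$

Since $Y_\alpha$ and $Y_\beta$ are uniform on $I$, we have $\mathbb E\nu(X)=\mathbb E\nu(X')=b\bar\nu$. With $\Lambda\triangleq2+4\log d$, it follows that $\mathbb EJ(Y_\alpha,Y_\beta)\le\Lambda\bar\nu\,16^{-|D|}$. Summing over all pairs, including $\alpha=\beta$,

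$$\sum_{\alpha,\beta}\mathbb EJ(Y_\alpha,Y_\beta)\le N\Lambda\bar\nu\,(31/16)^{2m}. \tag{15}$$

**Step 4.** *The box therefore carries a large flow.*

Let $\rho(\ell)$ be the number of indices $\alpha$ with $Y_\alpha=\lambda(\ell)$, and put $R(\ell)\triangleq\sum_\beta R_{Y_\beta}(\ell)$. On leaves with $\rho(\ell)\nu(\ell)>0$ we have $R(\ell)>0$, and we set

$$\phi(\ell)\triangleq\rho(\ell)\nu(\ell)/R(\ell).$$

On all other leaves set $\phi(\ell)=0$.

For a vertex $v$, let $S_v\triangleq\sum_{\ell\preceq v}\rho(\ell)\nu(\ell)=\sum_\beta\nu_v(\{Y_\beta\})$. If $S_v=0$, no flow passes through $v$. If $S_v>0$, every $\ell\preceq v$ has $R(\ell)\ge S_v/c_v$, and so $\phi_v(Y)\le c_v$. Thus $\phi$ is a $Y$-flow.

We have

$$\mathbb E\sum_\ell\rho(\ell)\nu(\ell)=N\bar\nu,\qquad\sum_\ell\rho(\ell)\nu(\ell)R(\ell)=\sum_{\alpha,\beta}J(Y_\alpha,Y_\beta).$$

The Cauchy–Schwarz inequality, together with (15) and (13), gives

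$$\mathbb Ef(Y)\ge\mathbb E|\phi|\ge\frac{(N\bar\nu)^2}{N\Lambda\bar\nu\,(31/16)^{2m}}\ge\frac{16^{2m}}{K\Lambda\,(31/16)^{2m}}.$$

Comparing this with (14) and using $K^3=4^m$, we obtain

$$\Bigl(\frac{1024}{961}\Bigr)^{3n}\le\frac\Lambda2=1+384\,n\log2.$$

This is false for all large $n$, which proves Theorem 5. ∎

## References

[1] S. Gao and P. E. Caines, "Transmission neural networks: From virus spread models to neural networks," arXiv:2208.03616, 2022.

[2] D. Chakrabarti, Y. Wang, C. Wang, J. Leskovec, and C. Faloutsos, "Epidemic thresholds in real networks," *ACM Trans. Inf. Syst. Secur.*, vol. 10, 2008.

[3] S. Gao and P. E. Caines, "Transmission neural networks: Approximate receding horizon control for virus spread on networks," in *Proc. IEEE CDC*, 2025, arXiv:2510.22871.

[4] S. Gao and P. E. Caines, "Transmission neural networks: Inhibitory and excitatory connections," arXiv:2604.04246, 2026.

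[5] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[6] V. Belitsky, P. A. Ferrari, N. Konno, and T. M. Liggett, "A strong correlation inequality for contact processes and oriented percolation," *Stochastic Process. Appl.*, vol. 67, 1997.

[7] J. van den Berg and J. Kahn, "A correlation inequality for connection events in percolation," *Ann. Probab.*, vol. 29, 2001.

[8] J. van den Berg, O. Häggström, and J. Kahn, "Some conditional correlation inequalities for percolation and related processes," *Random Structures Algorithms*, vol. 29, 2006.

[9] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," in *Proc. ICML*, 2012.

[10] A. Barvinok and A. Samorodnitsky, "Random weighting, asymptotic counting, and inverse isoperimetry," *Israel J. Math.*, vol. 158, 2007.

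[11] S. Živný, D. A. Cohen, and P. G. Jeavons, "The expressive power of binary submodular functions," *Discrete Appl. Math.*, vol. 157, 2009.

[12] J. Bilmes and W. Bai, "Deep submodular functions," arXiv:1701.08939, 2017.

[13] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh, "On the approximation of submodular functions," arXiv:1304.4948, 2013.

[14] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton Univ. Press, 1962.

[15] T. Hagerup, J. Katajainen, N. Nishimura, and P. Ragde, "Characterizing multiterminal flow networks and computing flows in networks of small treewidth," *J. Comput. System Sci.*, vol. 57, 1998.

[16] N. Bao, S. Nezami, H. Ooguri, B. Stoica, J. Sully, and M. Walter, "The holographic entropy cone," *J. High Energy Phys.*, no. 9, 2015.

[17] B. Lindström, "On the vector representations of induced matroids," *Bull. London Math. Soc.*, vol. 5, 1973.

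[18] A. W. Ingleton, "Representation of matroids," in *Combinatorial Mathematics and its Applications*. Academic Press, 1971.

[19] F. Matúš and M. Studený, "Conditional independences among four random variables I," *Combin. Probab. Comput.*, vol. 4, 1995.

[20] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, "Inequalities for Shannon entropy and Kolmogorov complexity," *J. Comput. System Sci.*, vol. 60, 2000.

[21] T. Fife and J. Oxley, "Laminar matroids," *European J. Combin.*, vol. 62, 2017.

[22] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni, "Approximating submodular functions everywhere," in *Proc. ACM-SIAM SODA*, 2009.
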